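\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem*{Condition}{Condition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Blind spots of the maximum variance discrepancy\\ and of higher-order kernel cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum variance discrepancy is the case $r=2$ of a discrepancy between kernel cumulants of order $r$.
For every bounded characteristic kernel and every $r\ge2$, we find all pairs of distinct distributions at discrepancy zero.
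Such pairs exist at every order, but both members are always supported on at most two points.
The proof uses Galois conjugates of the zeros of Eulerian polynomials, and we construct other moment polynomials for which the conclusion fails.
For the best kernel bounded by one, and for any characteristic kernel on a finite space, we bound the discrepancy below by a constant times the total variation distance times the distance to the two-point distributions.
An example shows that this order is optimal.
We deduce where the two-sample test calibrated by eigenvalues from the first sample is consistent, and construct alternatives against which it has only trivial power.
\end{abstract}

\section{Introduction}
Given independent samples $X_1,\dots,X_n\overset{i.i.d.}{\sim}P$ and $Y_1,\dots,Y_m\overset{i.i.d.}{\sim}Q$, a kernel test of $H_0:P=Q$ compares summaries of the features $k(\cdot,X)$ and $k(\cdot,Y)$.
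The Maximum Mean Discrepancy (MMD) \cite{Gretton2012} compares their means, and $k$ is called characteristic if the MMD vanishes only for $P=Q$.
In \cite{Makigusa}, the Maximum Variance Discrepancy (MVD) is proposed, which compares their centered covariance operators.
Remark 1 of that paper concludes that the MVD test is consistent.
The argument requires the MVD to be positive whenever $P\ne Q$, which is not examined there.

The closest later work is \cite{Bonnier}, where the absence of such a condition is pointed out and the MVD is identified as the second term of a sequence of discrepancies between kernel cumulants.
By Theorem 2 of \cite{Bonnier}, the entire sequence determines the distribution when the kernel is bounded, continuous and point-separating.
The tests carried out in \cite{Bonnier,Makigusa}, however, use one cumulant at a time.
Uncentered covariance operators are studied in \cite{Bach,Santoro}.
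They are linear in $P$, whereas cumulants of order $r\ge2$ are not.

Our purpose is to determine how far the consistency statement of \cite{Makigusa} holds, and how far it can be improved by raising the order.
Let $k$ be bounded and characteristic.
We show that no order $r\ge2$ separates all two-point distributions, and that every order separates a distribution with at least three support points from all other distributions.
Thus the threshold is exactly three, whatever the order.
For $r=2$ this is elementary.
For a general moment polynomial of degree $r\ge4$, we show that the corresponding threshold can be as large as $r$.
That it stays at three for cumulants is proved by an arithmetic argument.
We then obtain the optimal rate at which the discrepancy degenerates near two-point distributions, for the best kernel bounded by one or for a fixed kernel on a finite space.
On a finite space, this gives the order of the worst-case sample size of the eigenvalue-calibrated test against alternatives at a fixed small total variation distance.

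Section \ref{sec:def} defines the discrepancies and computes them for two-point distributions.
Section \ref{sec:class} gives the classification, Section \ref{sec:lower} the lower bound, and Section \ref{sec:other} the comparison with other moment polynomials.
Section \ref{sec:test} treats the two-sample test, and Section \ref{sec:concl} concludes.
The proofs are collected in Section \ref{sec:proofs}.

\section{Maximum Variance Discrepancy and its higher-order versions}\label{sec:def}
Let $\X$ be a Polish space with at least three points, such as a separable Hilbert space or a finite set.
By a kernel we mean a measurable positive definite function $k$ on $\X\times\X$ with $k(x,x)\le1$ whose reproducing kernel Hilbert space $H(k)$ is separable.
Every bounded continuous positive definite function has this form after rescaling.

For bounded Borel functions $f_1,\dots,f_r$, the joint cumulant under $P$ is
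\[
C_P(f_1,\dots,f_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E_{X\sim P}\Big[\prod_{i\in B}f_i(X)\Big],
\]
where $\pi$ runs over the partitions of $\{1,\dots,r\}$.
This form is symmetric and multilinear, and for $r\ge2$ it vanishes when one argument is constant.
Following \cite{Bonnier}, define $\kappa_r(P)\in H(k)^{\otimes r}$ by
\[
\langle\kappa_r(P),f_1\otimes\dots\otimes f_r\rangle=C_P(f_1,\dots,f_r),\qquad f_1,\dots,f_r\in H(k),
\]
and put
\[
T_r(P,Q)=\norm{\kappa_r(P)-\kappa_r(Q)}_{H(k)^{\otimes r}}.
\]
Then $T_1$ is the MMD and $T_2$ is the MVD.

For $x\ne y$ and $0\le p\le1$, we call $P_p^{x,y}=p\delta_x+(1-p)\delta_y$ a two-point distribution.
Point masses are included.
The cumulants of a Bernoulli variable are given by the classical recursion
\[
b_1(p)=p,\qquad b_{j+1}(p)=p(1-p)b_j'(p).
\]
For example, $b_2(p)=p(1-p)$, $b_3(p)=p(1-p)(1-2p)$ and $b_4(p)=p(1-p)(1-6p+6p^2)$.

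\begin{Prop}\label{prop:two}
For $r\ge2$ and every kernel,
\[
\kappa_r(P_p^{x,y})=b_r(p)\{k(\cdot,x)-k(\cdot,y)\}^{\otimes r},\qquad b_r(1-p)=(-1)^rb_r(p).
\]
For all but finitely many $p\in[0,1]$, there is $q\ne p$ such that $T_r(P_p^{x,y},P_q^{x,y})=0$.
\end{Prop}

For instance, Bernoulli distributions with parameters $0.1$ and $0.9$ have MVD zero for every kernel.
The next section shows that all failures come from Proposition \ref{prop:two}.

\section{Separation of distributions}
We use the following assumption.
\begin{Condition}
The kernel $k$ is characteristic, and $r\ge2$ is a fixed integer.
\end{Condition}

\subsection{Distributions at discrepancy zero}\label{sec:class}
\begin{Thm}\label{thm:class}
Assume the Condition, and let $P\ne Q$.
Then $T_r(P,Q)=0$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $P=P_p^{x,y}$ and $Q=P_q^{x,y}$ with $b_r(p)=b_r(q)$;
\item[(b)] $P=P_p^{x,y}$ and $Q=P_q^{x',y'}$ with $b_r(p)=b_r(q)=0$.
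\end{itemize}
In particular, if $P$ has at least three support points, then $\kappa_r(P)$ determines $P$ among all distributions on $\X$.
\end{Thm}

\begin{Cor}\label{cor}
Assume the Condition.
\begin{itemize}
\item[(i)] Distinct $P$ and $Q$ have MVD zero if and only if both are point masses, or $P=P_p^{x,y}$ and $Q=P_{1-p}^{x,y}$.
\item[(ii)] The sum $T_2+T_r$ is a metric on the distributions other than point masses if and only if $r=3$.
\item[(iii)] Let $k$ be a Gaussian kernel on $\mathbb{R}^d$, and let $P$ have at least three support points. Then $T_r(P,Q_\nu)\to0$ if and only if $Q_\nu\to P$ weakly.
\end{itemize}
\end{Cor}

\begin{Rem}
The cumulant $\kappa_r(P)$ reveals the conditional distributions of $P$ on a set $A$ and on its complement, provided that $b_r(P(A))\ne0$.
Since $b_r$ has $r-2$ zeros in $(0,1)$, a distribution with few atoms may offer too few such sets.
This first happens for $r=4$ and the weights $(a,a,1-2a)$ with $a=(3-\sqrt3)/6$.
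In all such cases the weights are algebraic numbers.
We show that a field automorphism makes one of them negative, and on the negative half-line $b_r$ is monotone.
\end{Rem}

\subsection{An optimal lower bound}\label{sec:lower}
Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and let
\[
\omega(P)=1-\max_{x,y}P(\{x,y\})
\]
be the total variation distance from $P$ to the two-point distributions.
Let $T_r^*(P,Q)$ be the supremum of $T_r(P,Q)$ over all kernels, which are bounded by one by our convention.
For the MMD, $T_1^*=2\,\TV$.
The next theorem shows that the worst-case loss at any higher order is a factor of order $\omega(P)$.

\begin{Thm}\label{thm:lower}
For each $r\ge2$ there are constants $c_r,c_r',\eta_r>0$ with the following properties.
\begin{itemize}
\item[(i)] For all $P$ and $Q$,
\[
T_r^*(P,Q)\ge c_r\,\omega(P)\,\TV(P,Q).
\]
If $\X$ is finite and $k$ is characteristic, the same inequality holds for $T_r$, with a positive constant depending on $r$ and $k$.
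\item[(ii)] For all $\eps,\delta\in(0,\eta_r]$, there are $P$ and $Q$ on the same three points such that
\[
\omega(P)=\omega(Q)=\eps,\qquad \TV(P,Q)=(1-\eps)\delta,\qquad T_r^*(P,Q)\le c_r'\,\eps\delta.
\]
\end{itemize}
\end{Thm}
The constant $c_r$ does not depend on $\X$.
It is obtained by compactness, and we do not estimate its dependence on $r$.

\subsection{Other moment polynomials}\label{sec:other}
Let $r\ge4$, and let $m_j$ denote the $j$th central moment.
We call
\[
F=m_r+F_0(m_2,\dots,m_{r-2})
\]
a moment polynomial of degree $r$ if $F_0$ is a real linear combination of products $m_{j_1}\cdots m_{j_s}$ with $j_1+\dots+j_s=r$.
The $r$th cumulant and the $r$th central moment are examples.
Let $F_k(P)\in H(k)^{\otimes r}$ be the symmetric tensor whose inner product with $f^{\otimes r}$ is the value of $F$ for $f(X)$, $X\sim P$.

\begin{Thm}\label{thm:other}
Assume the Condition with $r\ge4$.
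\begin{itemize}
\item[(i)] Let $F$ be any moment polynomial of degree $r$. If $P$ has at least $r$ support points and $F_k(P)=F_k(Q)$, then $P=Q$.
\item[(ii)] There is a moment polynomial $F$ of degree $r$ such that $F_k(P)=0$ for every uniform distribution $P$ on $r-1$ points.
\end{itemize}
\end{Thm}
For example, $m_4-3m_2^2$ identifies every distribution with three support points by Theorem \ref{thm:class}, whereas $m_4-\frac32m_2^2$ sends all the uniform ones to zero.

\section{Consequences for the two-sample test}\label{sec:test}
Let $N=n+m\to\infty$ with $n/N\to\rho\in(0,1)$, and fix a level $\alpha\in(0,1)$.
Let $\widehat P$ and $\widehat Q$ be the empirical distributions, and put $\widehat T_r=T_r(\widehat P,\widehat Q)$.
Define
\[
\zeta(P,R)=\frac{d}{dt}\kappa_r((1-t)P+tR)\Big|_{t=0},\qquad
\Upsilon_P=\E_{X\sim P}[\zeta(P,\delta_X)^{\otimes2}].
\]
Let $G_P$ be a centered Gaussian element with covariance $\Upsilon_P$, and let $t_\alpha(P)$ be the $(1-\alpha)$-quantile of $\norm{G_P}^2/\{\rho(1-\rho)\}$.
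We study the test that rejects $H_0$ when
\begin{equation}\label{eq:test}
N\widehat T_r^2>t_\alpha(\widehat P).
\end{equation}
For $r=2$, this is the test based on the Gram matrix spectrum in Section 3.4 of \cite{Makigusa}, which follows the calibration of the MMD in \cite{Gretton2009}.
The results below concern critical values computed from the first sample, and we make no claim about permutation tests.

\subsection{Fixed and local alternatives}
As in \cite{Makigusa}, the local alternatives are $Q_{nm}=(1-N^{-1/2})P+N^{-1/2}Q$.

\begin{Thm}\label{thm:test}
Assume the Condition.
\begin{itemize}
\item[(i)] Let $P$ have at least three support points, and let $Q\ne P$.
The rejection probability of \eqref{eq:test} tends to $\alpha$ under $H_0$, to $1$ under the alternative $Q$, and to a limit greater than $\alpha$ under the alternatives $Q_{nm}$.
\item[(ii)] Let $r$ be even and $P=P_p^{x,y}$.
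For all $n$ and $m$, the power against $Q=P_{1-p}^{x,y}$ equals the type-I error at $P$.
This remains true for any critical value computed from $X_1,\dots,X_n$ and independent randomization.
\end{itemize}
\end{Thm}
Part (ii) also covers the modified critical value in Section 4.1 of \cite{Makigusa}, whose subsamples are all drawn from the first sample.

\subsection{Sample size near two-point distributions}
\begin{Thm}\label{thm:size}
Assume the Condition, and let the two samples come from $P_N$ and $Q_N$.
\begin{itemize}
\item[(i)] If $\X$ is finite and $N\omega(P_N)^2\,\TV(P_N,Q_N)^2\to\infty$, then the power of \eqref{eq:test} tends to $1$.
\item[(ii)] Let $\delta,\eps_N\in(0,\eta_r]$ with $N\eps_N^2\to0$.
There are $P_N$ and $Q_N$ on three fixed points with $\omega(P_N)=\omega(Q_N)=\eps_N$ and $\TV(P_N,Q_N)\to\delta$, such that their MMD has a positive limit and the power of \eqref{eq:test} has a limit at most $\alpha$.
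\end{itemize}
\end{Thm}
Thus a third atom of mass $\eps$ restores consistency, but the test can need order $\eps^{-2}$ observations to detect a difference whose size does not tend to zero.

\section{Conclusion}\label{sec:concl}
For bounded characteristic kernels, we classified in Section \ref{sec:class} the pairs of distributions that share a kernel cumulant of a given order $r\ge2$.
Raising the order neither removes the two-point exceptions of the MVD nor creates exceptions with larger support.
Section \ref{sec:lower} gave the optimal rate of degeneration near these exceptions, for the best kernel and for fixed kernels on finite spaces.
Section \ref{sec:other} showed that other moment polynomials can have exceptions with larger support.
By Section \ref{sec:test}, the consistency asserted in \cite{Makigusa} holds when $P$ has at least three support points, and three cannot be replaced by two.

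\section{Proofs}\label{sec:proofs}
Fix $r\ge2$, and put
\[
\Delta(P,Q)=\sup_{A_1,\dots,A_r}|C_P(\one_{A_1},\dots,\one_{A_r})-C_Q(\one_{A_1},\dots,\one_{A_r})|,
\]
where the supremum is over Borel sets.
The first lemma removes the kernel.
Its proof follows the argument by which characteristic kernels are shown to detect dependence; see \cite[Theorem 3.11]{Lyons} and \cite{Szabo}.

\begin{lemm}\label{lem:kernel}
Let $k$ be characteristic.
Let $L$ be an $r$-linear form on the bounded Borel functions which, in each argument with the others fixed, is integration against a finite signed measure of total mass zero.
If $L$ vanishes on $H(k)^r$, then $L=0$.
In particular, $T_r(P,Q)=0$ implies $C_P=C_Q$.
\end{lemm}

After a change of variable, the $b_j$ are Eulerian polynomials.
Parts (i) and (ii) below restate the classical facts that these are real-rooted and monic \cite{Frobenius}, and the first half of (iii) is an inequality of Laguerre type.

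\begin{lemm}\label{lem:poly}
Let $j\ge2$.
\begin{itemize}
\item[(i)] The polynomial $b_j$ has integer coefficients and degree $j$. Its zeros are simple, lie in $[0,1]$, and include $0$ and $1$. Moreover, $b_j'(0)=1$.
\item[(ii)] If $a\in(0,1)$ and $b_j(a)=0$, then $a/(1-a)$ is an algebraic integer.
\item[(iii)] The polynomial $W_j=b_{j+1}^2-b_jb_{j+2}$ is nonnegative on $[0,1]$ and negative on $(-\infty,0)$.
\item[(iv)] The polynomial $b_j$ is strictly increasing on $(-\infty,0)$. If $j\ge4$, then $b_j(-1/3)<\min_{[0,1]}b_j$.
\end{itemize}
\end{lemm}

In the next three lemmas, $p=(p_1,p_2,p_3)$ and $q=(q_1,q_2,q_3)$ are distributions on $\{1,2,3\}$, and $(i,j,l)$ is any ordering of $(1,2,3)$.
We put $u_{ij}(p)=p_j/(p_j+p_l)$, with the value $0$ if $p_i=1$.

\begin{lemm}\label{lem:id}
Let $K_s$ be the value of $C_p$ at $r-s$ copies of $\one_{\{i\}}$ and $s$ copies of $\one_{\{j\}}$, and let $u=u_{ij}(p)$.
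Each of the following formulas holds when its index $s$ is less than $r$:
\begin{align*}
K_0&=b_r(p_i),\\
K_1&=-b_r(p_i)u,\\
K_2&=b_r(p_i)u^2-b_{r-1}(p_i)b_2(u),\\
K_3&=-b_r(p_i)u^3+3b_{r-1}(p_i)u\,b_2(u)-b_{r-2}(p_i)b_3(u).
\end{align*}
Consequently,
\begin{gather}
|b_r(p_i)-b_r(q_i)|\le\Delta(p,q),\label{eq:zero}\\
\max\{|b_r(p_i)|,|b_r(q_i)|\}\,|u_{ij}(p)-u_{ij}(q)|\le2\Delta(p,q).\label{eq:one}
\end{gather}
\end{lemm}

\begin{lemm}\label{lem:inj}
If $\min_ip_i>0$ and $\Delta(p,q)=0$, then $p=q$.
\end{lemm}

\begin{lemm}\label{lem:three}
There is $\gamma_r>0$ such that $\Delta(p,q)\ge\gamma_r(\min_ip_i)\max_i|p_i-q_i|$ for all $p$ and $q$.
\end{lemm}

\begin{lemm}\label{lem:general}
For all distributions $P$ and $Q$ on $\X$, we have $\Delta(P,Q)\ge(\gamma_r/60)\,\omega(P)\,\TV(P,Q)$.
\end{lemm}

\begin{lemm}\label{lem:clt}
Let $\widehat P$ be the empirical distribution of $n$ observations from $(1-\eps_N)P+\eps_NR$, where $n/N\to\rho\in(0,1)$ and $\sqrt N\eps_N\to c\in[0,\infty)$. Then
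\[
\sqrt N\{\kappa_r(\widehat P)-\kappa_r(P)\}\xrightarrow{\mathcal D}\rho^{-1/2}G_P+c\,\zeta(P,R).
\]
If $\Upsilon_P\ne0$, then also $t_\alpha(\widehat P)\to t_\alpha(P)$ in probability.
\end{lemm}

\subsection{Proof of Proposition \ref{prop:two}}
Let $\Lambda_p(t)=\log(1-p+pe^t)$.
The function $\xi=\Lambda_p'$ satisfies $\xi'=\xi(1-\xi)$ and $\xi(0)=p$, so $\Lambda_p^{(j)}(0)=b_j(p)$.
Under $P=P_p^{x,y}$ we have $f(X)=f(y)+\{f(x)-f(y)\}\one_{\{x\}}(X)$. Hence
\begin{equation}\label{eq:two}
C_P(f_1,\dots,f_r)=b_r(p)\prod_{i=1}^r\{f_i(x)-f_i(y)\}.
\end{equation}
This is the formula for $\kappa_r$, and interchanging $x$ and $y$ gives the symmetry of $b_r$.
Since $b_r(0)=b_r(1)=0$, every value of $b_r$ on $[0,1]$, except possibly its maximum and minimum, is taken at least twice.
These two values are taken at finitely many points. \qed

\subsection{Proof of Theorem \ref{thm:class}}
Sufficiency follows from Proposition \ref{prop:two}.
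Conversely, let $T_r(P,Q)=0$.
Lemma \ref{lem:kernel} gives $C_P=C_Q$.
Since $P\ne Q$, Lemma \ref{lem:general} applied in both orders gives $\omega(P)=\omega(Q)=0$.
Thus $P=P_p^{x,y}$ and $Q=P_q^{x',y'}$, and by \eqref{eq:two},
\[
b_r(p)\{f(x)-f(y)\}^r=b_r(q)\{f(x')-f(y')\}^r
\]
for every bounded Borel $f$.
If one of $b_r(p)$ and $b_r(q)$ is zero, so is the other, and (b) holds.
Otherwise, indicators of single points show that $\{x,y\}=\{x',y'\}$.
Replacing $q$ by $1-q$ if necessary, we may take $(x',y')=(x,y)$, and (a) follows. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}
A nonzero finite signed measure of total mass zero is a positive multiple of the difference of two distinct distributions.
Since $k$ is characteristic, it cannot annihilate $H(k)$.
Fixing $f_2,\dots,f_r\in H(k)$, we conclude that $L(f_1,\dots,f_r)=0$ for all bounded Borel $f_1$.
Now fix such an $f_1$ and $f_3,\dots,f_r\in H(k)$, and argue in the same way for $f_2$.
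After $r$ steps, $L=0$.

By its definition, $C_P-C_Q$ is integration against a finite signed measure in each argument.
The total mass is zero because cumulants vanish on constants. \qed

\subsection{Proof of Lemma \ref{lem:poly}}
(i) The assertion holds for $b_2$.
If it holds for $b_j$, then $b_j'$ has $j-1$ simple zeros in $(0,1)$ by Rolle's theorem, and the recursion gives the assertion for $b_{j+1}$.
The recursion also gives $b_j'(1)=(-1)^{j-1}$.

(ii) The polynomial $E_j(v)=(1+v)^jb_j(v/(1+v))$ has integer coefficients.
As $v\to\infty$, we have $b_j(v/(1+v))\sim-b_j'(1)/v$.
Hence $E_j$ has degree $j-1$ and leading coefficient $\pm1$.
Its zeros $v_1,\dots,v_{j-1}\ge0$ are the numbers $a/(1-a)$, where $a\in[0,1)$ is a zero of $b_j$.

(iii) Put $\xi=e^t/(1+e^t)$, so that $db_j(\xi)/dt=b_{j+1}(\xi)$.
By (ii), $b_j(\xi)=\pm(1+e^t)^{-j}\prod_\ell(e^t-v_\ell)$. Away from the zeros of $b_j$,
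\[
\frac{W_j(\xi)}{b_j(\xi)^2}=-\frac{d^2}{dt^2}\log|b_j(\xi)|
=\frac{je^t}{(1+e^t)^2}+\sum_{\ell=1}^{j-1}\frac{v_\ell e^t}{(e^t-v_\ell)^2}>0 .
\]
By continuity, $W_j\ge0$ on $[0,1]$.
For $\xi<0$, put $w=\xi/(\xi-1)\in(0,1)$.
Then $\xi=-\sum_{\ell\ge1}w^\ell$ and $\xi(1-\xi)\,d/d\xi=w\,d/dw$, so
\begin{equation}\label{eq:series}
b_j(\xi)=-\sum_{\ell\ge1}\ell^{j-1}w^\ell .
\end{equation}
The Cauchy--Schwarz inequality, which is strict here, gives $W_j(\xi)<0$.

(iv) Monotonicity follows from \eqref{eq:series}, because $w$ decreases in $\xi$.
The point $\xi=-1/3$ corresponds to $w=1/4$, so
\[
-b_j(-1/3)=\sum_{\ell\ge1}\ell^{j-1}4^{-\ell}\ge\int_0^\infty s^{j-1}4^{-s-1}\,ds=\frac{(j-1)!}{4(\log4)^j}.
\]
For $\xi=e^t/(1+e^t)$, we have the partial fraction expansion
\[
b_2(\xi)=\frac1{4\cosh^2(t/2)}=-\sum_{\ell\in2\mathbb Z+1}\frac1{(t-\mathrm i\pi\ell)^2}.
\]
Differentiating $j-2$ times and using $\sum_{\ell\in2\mathbb Z+1}\ell^{-2}=\pi^2/4$, we obtain
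\[
\max_{[0,1]}|b_j|\le(j-1)!\sum_{\ell\in2\mathbb Z+1}|\pi\ell|^{-j}\le\frac{(j-1)!\,\pi^2}{4\pi^j}.
\]
For $j\ge4$ we have $(\pi/\log4)^j>2^4>\pi^2$, which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:id}}
The cumulant generating function of $(\one_{\{i\}},\one_{\{j\}})$ is
\[
\log(p_ie^t+p_je^{t'}+p_l)=\Lambda_u(t')+\Lambda_{p_i}(t-\Lambda_u(t')).
\]
Since $r-s\ge1$, differentiating $r-s$ times in $t$ removes the first term.
Thus $K_s$ is the $s$th derivative of $\Lambda_{p_i}^{(r-s)}(-\Lambda_u(t'))$ at $t'=0$, and the chain rule gives the four formulas.
The formula for $K_0$ gives \eqref{eq:zero}. With $u'=u_{ij}(q)$,
\[
b_r(p_i)(u-u')=\{b_r(p_i)u-b_r(q_i)u'\}-\{b_r(p_i)-b_r(q_i)\}u'.
\]
Each term on the right is at most $\Delta(p,q)$ in absolute value.
Interchanging $p$ and $q$ completes the proof of \eqref{eq:one}. \qed

\subsection{Proof of Lemma \ref{lem:inj}}
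By \eqref{eq:zero}, $b_r(p_i)=b_r(q_i)$ for all $i$.
If $b_r(p_i)\ne0$, then $0<q_i<1$, and \eqref{eq:one} gives
\begin{equation}\label{eq:ratio}
\frac{q_j}{p_j}=\frac{q_l}{p_l}=\frac{1-q_i}{1-p_i}>0 .
\end{equation}
If this happens for two indices $i$, then $q$ is proportional to $p$, so $q=p$.
We may therefore assume that
\[
b_r(p_1)=b_r(p_2)=0 .
\]
Then $r\ge4$, because $b_2$ has no zero in $(0,1)$, the only such zero of $b_3$ is $1/2$, and $p_1+p_2<1$.

Let $\mathbb F\subset\mathbb R$ be the splitting field of $b_r$ over $\mathbb Q$.
Its automorphisms fix $0$ and $1$, so they permute the zeros of $b_r$ in $(0,1)$.
The norm of a nonzero algebraic integer is a nonzero rational integer. Therefore:
\begin{equation}\label{eq:norm}
\begin{gathered}
\text{if $\beta\in\mathbb F$ is an algebraic integer with $0<|\beta|<1$,}\\
\text{then $|\tau(\beta)|>1$ for some automorphism $\tau$ of $\mathbb F$.}
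\end{gathered}
\end{equation}
By Lemma \ref{lem:poly}(ii), $v_1=p_1/(1-p_1)$ and $v_2=p_2/(1-p_2)$ are algebraic integers.
All their images under automorphisms are positive. We have
\[
p_3=\frac{1-v_1v_2}{(1+v_1)(1+v_2)},
\]
so $0<v_1v_2<1$.
By \eqref{eq:norm}, there is $\tau$ with $\tau(v_1v_2)>1$, that is,
\[
\tau(p_3)<0 .
\]
Hence $\tau(b_r(p_3))=b_r(\tau(p_3))\ne0$, and so $b_r(p_3)\ne0$.

Now \eqref{eq:ratio} holds for $i=3$.
Thus all $q_i$ are positive, and $u_{31}(p)$ and $u_{31}(q)$ have a common value $u\in(0,1)$.
It remains to show that $p_3=q_3$.
Since $q_1$ and $q_2$ are zeros of $b_r$ in $(0,1)$, the number $q_3=1-q_1-q_2$ lies in $\mathbb F$, and its image under every automorphism is less than $1$.

Suppose first that $u\ne1/2$, so that $b_2(u)\ne0$ and $b_3(u)\ne0$.
The formulas for $K_0$, $K_2$ and $K_3$ with $(i,j)=(3,1)$ show successively that $b_r$, $b_{r-1}$ and $b_{r-2}$ take equal values at $p_3$ and $q_3$.
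Applying $\tau$ and Lemma \ref{lem:poly}(iii), we get
\[
W_{r-2}(\tau(q_3))=W_{r-2}(\tau(p_3))<0 .
\]
Hence $\tau(q_3)\notin[0,1]$, and so $\tau(q_3)<0$.
Since $b_r$ is injective on $(-\infty,0)$ and $b_r(\tau(q_3))=b_r(\tau(p_3))$, we conclude that $p_3=q_3$.

Suppose next that $u=1/2$.
Then $v_1=v_2=v\in(0,1)$ and $p_3=(1-v)/(1+v)$.
By \eqref{eq:norm} with $\beta=1-v$, there is an automorphism $\tau'$ with $|1-\tau'(v)|>1$.
As $\tau'(v)>0$, this means $\tau'(v)>2$, and hence $\tau'(p_3)<-1/3$.
By Lemma \ref{lem:poly}(iv),
\[
b_r(\tau'(q_3))=b_r(\tau'(p_3))<\min_{[0,1]}b_r .
\]
Hence $\tau'(q_3)<0$, and injectivity on $(-\infty,0)$ again gives $p_3=q_3$. \qed

\subsection{Proof of Lemma \ref{lem:three}}
Suppose that the assertion is false.
Then there is a sequence of pairs $(p,q)$, whose index we suppress, along which
\[
\eps=\min_ip_i>0,\qquad \delta=\max_i|p_i-q_i|>0,\qquad \Delta(p,q)=o(\eps\delta).
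\]
After relabeling and passing to a subsequence, we may assume that $p_3=\eps$, $p\to\bar p$ and $q\to\bar q$.

First let $\bar p_3>0$, so that all $\bar p_i$ are positive.
By continuity $\Delta(\bar p,\bar q)=0$, and Lemma \ref{lem:inj} gives $\bar q=\bar p$.
Along a further subsequence, $(q-p)/\delta\to h$ with $h\ne0$ and $\sum_ih_i=0$.
Dividing \eqref{eq:zero} by $\delta$ gives $b_r'(\bar p_i)h_i=0$ for all $i$.
If $b_r(\bar p_i)=0$ for two indices, then two coordinates of $h$ vanish because the zeros are simple, and so $h=0$.
Otherwise $b_r(\bar p_i)\ne0$ for two indices.
For each of them, \eqref{eq:one} shows that the derivative of $u_{ij}$ at $\bar p$ in the direction $h$ vanishes, that is, $h_j/\bar p_j=h_l/\bar p_l$.
Then $h$ is proportional to $\bar p$, and again $h=0$.
Both cases are contradictory.

Now let $\eps\to0$.
Since $b_r'(0)=1$, we have $b_r(p_3)\sim\eps$, and $b_r(q_3)\sim\eps$ by \eqref{eq:zero}.
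Thus $a=\bar q_3$ is a zero of $b_r$.
As this zero is simple, $|q_3-a|\asymp\eps$.
Moreover, \eqref{eq:one} gives
\begin{equation}\label{eq:u}
u_{31}(p)-u_{31}(q)=o(\delta).
\end{equation}
There are three cases.

If $a=0$, then \eqref{eq:zero} and $b_r'(0)=1$ give $p_3-q_3=o(\delta)$.
Together with \eqref{eq:u}, this gives $p_i-q_i=o(\delta)$ for all $i$, contrary to the definition of $\delta$.

If $0<a<1$, then $r\ge3$ and $b_{r-1}'(a)=0$.
The zeros of $b_{r-1}$ are simple, so $b_{r-1}(a)\ne0$.
By \eqref{eq:u}, both $u_{31}(p)$ and $u_{31}(q)$ tend to $\bar p_1$.
For $(i,j)=(3,1)$, the quantity $K_2$ tends to $0$ under $p$ and to $-b_{r-1}(a)b_2(\bar p_1)$ under $q$.
Hence $\bar p_1\in\{0,1\}$, and after interchanging the labels $1$ and $2$ if necessary, $p_1\to0$.
Then $b_r(p_1)\sim p_1\ge\eps$, so \eqref{eq:one} gives $u_{13}(p)-u_{13}(q)\to0$.
This is impossible, because $u_{13}(p)\to0$ and $u_{13}(q)\ge q_3\to a$.

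If $a=1$, then $q_1+q_2\asymp\eps$.
We may assume that $q_1\ge q_2$ along the sequence, so that $b_r(q_1)\asymp\eps$.
Again \eqref{eq:one} gives $u_{13}(p)-u_{13}(q)\to0$.
This is impossible, because $u_{13}(p)=p_3/(p_2+p_3)\le1/2$ and $u_{13}(q)\ge q_3\to1$. \qed

\subsection{Proof of Lemma \ref{lem:general}}
We may assume that $\omega=\omega(P)>0$.
We first construct a partition $A_1,A_2,A_3$ of $\X$ with $P(A_i)\ge\omega/5$.

Remove the finitely many points of mass greater than $\omega/10$.
Every remaining point has a neighborhood of mass at most $\omega/5$.
Take a countable subcover, make it disjoint, and merge a tail of total mass at most $\omega/5$.
This divides $\X$ into finitely many pieces, each of which is a single point or has mass at most $\omega/5$.

Place the pieces, in order of decreasing mass, into three bins, always choosing a currently lightest bin.
Let $w$ be the smallest final mass of a bin.
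A bin with at least two pieces had mass at most $w$ before it received its last piece, and that piece is no heavier than its first.
Its final mass is therefore at most $2w$.
So each of the two bins other than a lightest one is a single point or has mass at most $\max\{2w,\omega/5\}$.
By the definition of $\omega$,
\[
\omega\le w+2\max\{2w,\omega/5\},
\]
which gives $w\ge\omega/5$.
The bins form the required partition.

Let $A$ be a Borel set, and let $B_i$ be whichever of $A_i\cap A$ and $A_i\setminus A$ has the larger $P$-mass.
All cells of the partitions $(A_i,A_j,A_l)$ and $(B_i,A_j\cup(A_i\setminus B_i),A_l)$ have $P$-mass at least $\omega/10$.
Passing to the cell probabilities does not increase $\Delta$.
Lemma \ref{lem:three} therefore bounds both $|(P-Q)(A_i)|$ and $|(P-Q)(B_i)|$ by $10\Delta(P,Q)/(\gamma_r\omega)$.
Hence $|(P-Q)(A\cap A_i)|\le20\Delta(P,Q)/(\gamma_r\omega)$.
Summing over $i$ proves the lemma. \qed

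\subsection{Proof of Corollary \ref{cor}}
Part (i) is Theorem \ref{thm:class} with $b_2(p)=p(1-p)$.

By (i), the sum $T_2+T_r$ fails to be a metric on the stated class exactly when $b_r(p)=b_r(1-p)$ for some $p\in(0,1)\setminus\{1/2\}$.
For even $r$ this always holds.
For odd $r$ it means $b_r(p)=0$.
Since $b_r$ has $r-2$ zeros in $(0,1)$, one of which is $1/2$, such a $p$ exists exactly when $r\ge5$.
This proves (ii).

For (iii), extend $k$ to the compact space $\mathbb R^d\cup\{\infty\}$ by $k(\cdot,\infty)=0$.
The functions in $H(k)$ are continuous on this space.
The extended kernel is characteristic, because convolution with a Gaussian is injective on finite signed measures on $\mathbb R^d$.
If $T_r(P,Q_\nu)\to0$, then every weak limit point $Q$ of $Q_\nu$ on the compact space satisfies $C_Q=C_P$ on $H(k)^r$.
Theorem \ref{thm:class} gives $Q=P$, so $Q_\nu\to P$ weakly on $\mathbb R^d$.
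Conversely, weak convergence implies
\[
\Big\|\int k(\cdot,x)^{\otimes j}\,d(Q_\nu-P)(x)\Big\|^2=\iint k(x,y)^j\,d(Q_\nu-P)(x)\,d(Q_\nu-P)(y)\to0
\]
for each $j$, and $\kappa_r$ is a continuous polynomial in these moment tensors. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
(i) Given Borel sets $A_1,\dots,A_r$, consider the kernel $r^{-1}\sum_i\one_{A_i}(x)\one_{A_i}(y)$.
Each $\one_{A_i}$ has norm at most $\sqrt r$ in its Hilbert space.
Hence $\Delta\le r^{r/2}T_r^*$, and Lemma \ref{lem:general} applies.

If $\X$ is finite and $k$ is characteristic, then no nonzero signed measure annihilates both $H(k)$ and the constants.
So each of the finitely many indicators is a constant plus an element of $H(k)$.
If $M$ bounds the norms of these elements, then $\Delta\le M^rT_r$, and Lemma \ref{lem:general} applies again.

(ii) Let $a$ be the smallest positive zero of $b_r$.
By Lemma \ref{lem:poly}(i) and Rolle's theorem, $b_r'$ has exactly one zero $p^*$ in $(0,a)$, where $b_r$ attains its maximum on $[0,a]$.
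Put $\eta_r=\min\{p^*,a-p^*\}/4$.
For $\delta\le\eta_r$, the function $p\mapsto b_r(p+\delta)-b_r(p)$ is positive at $p^*-\delta$ and negative at $p^*$.
Hence there are $p<p^*<q=p+\delta$ with
\begin{equation}\label{eq:pair}
b_r(p)=b_r(q),\qquad b_r'(p)b_r'(q)\ne0,\qquad p,q\in[3\eta_r,1-3\eta_r].
\end{equation}
Choose distinct $x,y,z\in\X$, and put
\[
R_{\eps,s}=(1-\eps)P_s^{x,y}+\eps\delta_z,\qquad P=R_{\eps,p},\qquad Q=R_{\eps,q}.
\]
For $\eps\le\eta_r$, the point $z$ is the lightest atom of both distributions, so $\omega(P)=\omega(Q)=\eps$.
Clearly $\TV(P,Q)=(1-\eps)\delta$.

For any kernel, $g(\eps,s)=\kappa_r(R_{\eps,s})$ is a polynomial whose degree and coefficient norms are bounded in terms of $r$ alone.
By Proposition \ref{prop:two}, $g(0,p)=g(0,q)$. Therefore
\[
T_r(P,Q)=\Big\|\int_0^\eps\!\!\int_p^q\partial_1\partial_2g(t,s)\,ds\,dt\Big\|\le c_r'\eps\delta .
\]
This proves (ii). \qed

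\subsection{Proof of Theorem \ref{thm:other}}
(i) Let $F_P$ be the symmetric $r$-linear form on bounded Borel functions obtained by polarizing the value of $F$ for $f(X)$, $X\sim P$.
It is a linear combination of products of mixed central moments.
Lemma \ref{lem:kernel} applies to $F_P-F_Q$ and gives $F_P=F_Q$.

Let $\beta(p)$ be the value of $F$ for a Bernoulli variable with parameter $p$.
For $j\ge2$, its central moment $p(1-p)^j+(1-p)(-p)^j$ has degree at most $j$, vanishes at $0$ and $1$, and equals $p+O(p^2)$.
Hence $\beta$ has degree at most $r$, vanishes at $0$ and $1$, and equals $p+O(p^2)$.
In particular, it has at most $r-2$ zeros in $(0,1)$.

Let $0<P(A)<1$.
In $F_P(\one_A,\dots,\one_A,g)$, the function $g$ enters only through expectations of $g$ times functions of $\one_A$.
We may thus replace $g$ by its conditional expectation given $\one_A$, which yields
\[
F_P(\one_A,\dots,\one_A,g)=\beta(P(A))\{\E_P[g\mid A]-\E_P[g\mid A^c]\}.
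\]
Call $A$ regular if $\beta(P(A))\ne0$.
For regular $A$, we have $\beta(Q(A))=\beta(P(A))$, so $0<Q(A)<1$.
Taking $g$ supported in $A$ or in $A^c$ shows that $Q$ is a constant multiple of $P$ on each of $A$ and $A^c$.

Partition $\X$ into $r$ cells of positive $P$-mass.
For any ordering of the cells, the $r-1$ nonempty proper initial unions have distinct masses, so one of them is regular.
Let $A$ be such a union.
One of $A$ and $A^c$ contains two cells; reorder the cells so that these two come first and last.
This produces a regular union $B\notin\{A,A^c\}$.
Then $B$ or $B^c$ contains both a cell of $A$ and a cell of $A^c$.
The constants on $A$ and $A^c$ therefore agree, and $Q=P$.

(ii) Let $F$ be $-r/(r-1)$ times the coefficient of $t^r$ in the formal series
\[
\exp\Big\{-(r-1)\sum_{j\ge2}\frac{m_jt^j}{j}\Big\}.
\]
This is a moment polynomial of degree $r$.
Let $X$ be uniform on $x_1,\dots,x_{r-1}$.
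For the central moments of $f(X)$, the series equals $\prod_{i=1}^{r-1}\{1-t(f(x_i)-\E f(X))\}$, which has degree at most $r-1$ in $t$.
Hence $F$ vanishes for every $f$, and $F_k(P)=0$. \qed

\subsection{Proof of Lemma \ref{lem:clt}}
The map $\Psi(x)=(k(\cdot,x)^{\otimes j})_{1\le j\le r}$ takes values in a separable Hilbert space, and $\norm{\Psi(x)}^2\le r$.
We have $\kappa_r(P)=\Phi(\E_P\Psi)$ for a continuous polynomial map $\Phi$, and
\begin{equation}\label{eq:zeta}
\zeta(P,R)=\Phi'(\E_P\Psi)(\E_R\Psi-\E_P\Psi).
\end{equation}
Generate the sample by drawing $X_i^0\sim P$ and replacing it by $X_i^1\sim R$ when an independent Bernoulli variable $I_i$ with parameter $\eps_N$ equals one.
The random element
\[
\frac{\sqrt N}{n}\sum_{i=1}^nI_i\{\Psi(X_i^1)-\Psi(X_i^0)\}
\]
has mean tending to $c(\E_R\Psi-\E_P\Psi)$ and total variance at most $4rN\eps_N/n\to0$.
The central limit theorem in Hilbert space for the $\Psi(X_i^0)$, followed by the delta method, gives the first assertion.

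The fraction of replaced observations tends to zero in probability.
By the law of large numbers for trace-class operators, the empirical covariance of $\Psi$ therefore converges in trace norm, in probability, to its covariance under $P$.
By \eqref{eq:zeta}, $\Upsilon_{\widehat P}\to\Upsilon_P$ in the same sense.
The ordered eigenvalues and their sum converge, so the eigenvalues converge in $\ell^1$ by Scheff\'e's lemma.
Now $\norm{G_P}^2$ is distributed as $\sum_\ell\lambda_\ell Z_\ell^2$, where the $\lambda_\ell$ are the eigenvalues of $\Upsilon_P$ and $Z_\ell\overset{i.i.d.}{\sim}N(0,1)$.
If $\Upsilon_P\ne0$, its distribution function is continuous and strictly increasing on $[0,\infty)$.
Hence the quantiles converge. \qed

\subsection{Proof of Theorem \ref{thm:test}}
(i) The map $\Phi$ is Lipschitz on bounded sets, and $\E\|\E_{\widehat P}\Psi-\E_P\Psi\|^2\le r/n$.
The same bound with $m$ in place of $n$ holds for the second sample.
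Hence $\sqrt N\{\widehat T_r-T_r(P,Q)\}=O_p(1)$ uniformly in $P$ and $Q$.
By \eqref{eq:zeta} and Markov's inequality, $t_\alpha(\widehat P)$ is bounded by a constant.
Consequently, for any sequences of distributions,
\begin{equation}\label{eq:power}
NT_r(P_N,Q_N)^2\to\infty\quad\text{implies that the power tends to }1.
\end{equation}
Together with Theorem \ref{thm:class}, this proves the assertion for fixed alternatives.

We next show that $\zeta(P,R)\ne0$ for every $R\ne P$.
Let $P_t=(1-t)P+tR$.
If $\zeta(P,R)=0$, then Lemma \ref{lem:kernel} shows that the form $dC_{P_t}/dt|_{t=0}$ vanishes.
On indicators, $C_{P_t}$ is a polynomial in $t$ of degree at most $r$ with uniformly bounded coefficients, so $\Delta(P,P_t)=O(t^2)$.
This contradicts Lemma \ref{lem:general}, because $\omega(P)>0$ and $\TV(P,P_t)=t\,\TV(P,R)$.
It also follows that $\Upsilon_P\ne0$.
Otherwise $\zeta(P,R)=\E_{X\sim R}[\zeta(P,\delta_X)]$ would vanish for every $R\ll P$.

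Let $G=G_P/\sqrt{\rho(1-\rho)}$, $\zeta=\zeta(P,Q)$ and $t=t_\alpha(P)$.
By Lemma \ref{lem:clt} applied to each sample, the critical value tends to $t$, and $N\widehat T_r^2$ converges in distribution to $\norm G^2$ under $H_0$ and to $\norm{G+\zeta}^2$ under $Q_{nm}$.
Both limits have continuous distributions.
It remains to prove that $\Pr(\norm{G+\zeta}^2\le t)<1-\alpha$.

In an orthonormal eigenbasis of the covariance of $G$, including its null space, write
\[
\norm{G+\zeta}^2=\sum_\ell(s_\ell Z_\ell+\zeta_\ell)^2,\qquad s_\ell\ge0,
\]
with the basis numbered so that $\zeta_1\ne0$.
Each summand is stochastically at least $s_\ell^2Z_\ell^2$.
With $S=\sum_{\ell\ne1}s_\ell^2Z_\ell^2$, independence gives
\[
\Pr(\norm{G+\zeta}^2\le t)\le\Pr(S+(s_1Z_1+\zeta_1)^2\le t).
\]
If $s_1=0$, the right side is $\Pr(\norm G^2\le t-\zeta_1^2)<1-\alpha$.
If $s_1>0$, condition on $S$.
On the event $S<t$, which has probability at least $1-\alpha$, the shift by $\zeta_1$ strictly decreases the normal probability of a symmetric interval.
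The right side is again less than $1-\alpha$.

(ii) Interchanging $x$ and $y$ in the second sample turns a sample from $Q$ into a sample from $P$.
For even $r$, this leaves $\kappa_r(\widehat Q)$ unchanged by Proposition \ref{prop:two}.
It does not affect the first sample or the critical value.
The decision of the test is therefore unchanged. \qed

\subsection{Proof of Theorem \ref{thm:size}}
Part (i) follows from Theorem \ref{thm:lower}(i) and \eqref{eq:power}.

For (ii), take $p$ and $q$ as in \eqref{eq:pair}, and put $V(s)=s(1-s)b_r'(s)^2$.
After interchanging $p$ and $q$ if necessary, $0<V(q)\le V(p)$.
Let $P_N=R_{\eps_N,p}$ and $Q_N=R_{\eps_N,q}$.
Their values of $\omega$ and $\TV$ were computed above, and their MMD tends to $\delta\norm{k(\cdot,x)-k(\cdot,y)}>0$.

Let $e=\{k(\cdot,x)-k(\cdot,y)\}^{\otimes r}$.
By Proposition \ref{prop:two}, the Gaussian element associated with $P_s^{x,y}$ is $V(s)^{1/2}Ze$ with $Z\sim N(0,1)$.
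Lemma \ref{lem:clt} with $c=0$ gives
\[
N\widehat T_r^2\xrightarrow{\mathcal D}\Big\{\frac{V(p)}{\rho}+\frac{V(q)}{1-\rho}\Big\}\norm e^2Z^2
\le\frac{V(p)}{\rho(1-\rho)}\norm e^2Z^2 .
\]
By the same lemma, the critical value tends in probability to the $(1-\alpha)$-quantile of the last variable.
Hence the power has a limit at most $\alpha$. \qed

\end{document}
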